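# How Many Algorithms Must Be Compared at a Time to Determine the Union-Free Generic Depth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth of a distribution of partial orders on $m$ items is not determined by pairwise comparisons. We ask how much of it is determined when the joint distribution of every group of $r$ items is known. There are two thresholds. For $r=o(m^{2/3})$, the same group data can be compatible with a depth close to zero and with a depth close to one. Once $r$ is a large multiple of $m^{2/3}$, every depth value is determined up to a factor of four and a small additive error. The values themselves are asymptotically determined if and only if $r=m^{1-o(1)}$. More precisely, for $r=m^{1-\delta}$ the worst-case ambiguity is $\delta^{(1+o(1))/(2\delta)}$ as $\delta\to0$ and $m^\delta\to\infty$. The upper bounds need no assumption on the distribution.

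**Keywords:** partial orders, data depth, benchmarking, partial identification, approximate degree

## 1. Introduction and Related Literature

We first describe the question, and then relate our answer to earlier work.

### 1.1 Motivation

When $m$ algorithms are evaluated by several performance measures, each data set yields a partial order (poset) of the algorithms. Blocher et al. (2023, 2024) introduced the *ufg depth* to measure how central a poset is within a distribution of such orders. It was applied to optimizers by Rodemann and Blocher (2024) and extended to other data types by Blocher and Schollmeyer (2024).

Unlike the Bradley–Terry likelihood, the ufg depth is not a function of the *sum-statistics*, which count how often one algorithm outperforms another, see Blocher et al. (2024, Theorem 7). The authors conclude that their depth treats each poset as a whole. In their OpenML study they use only data sets with results for all algorithms.

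This leaves open everything between pairs and whole posets. Suppose that only $r$ algorithms are run on each data set, chosen independently of that data set. Even with unlimited data, we then learn only the distributions of the induced posets on $r$ items. *How large must $r$ be for these to determine the ufg depth?*

### 1.2 Comparing Algorithms in Groups

Let $\operatorname{amb}(m,r)$ be the worst-case difference between the depths of one poset under two distributions that agree on all groups of $r$ items. Our answer has three parts.

(I) *Exact values* need all items: $\operatorname{amb}(m,m-1)>0$ for $m\ge4$, see Theorem 7.

(II) *Telling central from outlying posets* needs groups of size $\Theta(m^{2/3})$. Below this order the ambiguity tends to one. Above it, the depth is determined up to a factor of four and a vanishing additive error, see Theorems 5 and 7.

(III) *Approximate values* obey a sharp law. With $\kappa=\ln m/\ln(m/r)$,
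$$\operatorname{amb}(m,r)=\kappa^{-(1/2+o(1))\kappa}\qquad\text{as }\min\{\kappa,m/r\}\to\infty,$$
see Theorem 11. In particular, every fixed accuracy is reached with groups of size $m^{1-\delta}$ for some $\delta>0$.

To our knowledge, the three-item example with $r=2$ in Blocher et al. (2024) is the only earlier result on this question. A related general problem is approximate inclusion–exclusion. Linial and Nisan (1990) used Chebyshev polynomials and duality to show that the probability of a union of $n$ events is approximately determined by intersections of about $\sqrt n$ of them. For the $m(m-1)$ possible edges of a poset, such intersections may involve all items.

The exponent $d/(d+1)$ for detecting a certificate of size $d$ comes from quantum walks, see Ambainis (2007), Szegedy (2004) and Childs and Eisenberg (2005). Sherstov (2018) obtained it by classical polynomials. Lemma 3 below adapts the walk argument to induced posets. Our lower bounds start from the degree bound for element distinctness of Aaronson and Shi (2004) and Ambainis (2005). The idea of strengthening indistinguishability by spreading secret shares over many parties is taken from Bogdanov et al. (2016).

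### 1.3 Outline of the Paper

Section 2 interprets the results for benchmarking. Sections 3 and 4 fix the definitions. Section 5 proves the upper bounds, Section 6 proves the matching lower bounds, and Section 7 concludes.

## 2. Summary for Practitioners

An incomplete benchmark can be completed in many ways. If its groups have size $Cm^{2/3}$ with $C$ large, then a poset of very small depth under one completion has small depth under all of them. To fix every depth value up to a small $\varepsilon$, groups of size $m^{1-\delta}$ are sufficient and, in the worst case, necessary, where
$$\delta\sim\frac{\ln\ln(1/\varepsilon)}{2\ln(1/\varepsilon)}.$$
The deepest poset of any completion then has true depth within $2\varepsilon$ of the maximum.

These statements concern identification for large $m$. They do not bound the number of data sets needed for estimation.

## 3. Preliminaries

Let $M$ be a set of $m$ items and $\mathcal P$ the set of posets on $M$. We omit the reflexive pairs when listing the edges of a poset. We write $p_\Delta$ for the trivial poset, $p|_R$ for the restriction of $p$ to $R\subseteq M$, and $[k]=\{1,\dots,k\}$. The *closure* of a nonempty $S\subseteq\mathcal P$ is
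$$\gamma(S)=\Big\{q\in\mathcal P\;\Big|\;\bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\}.$$
Thus $q\in\gamma(S)$ means that at each ordered pair of items, $q$ agrees with some member of $S$.

The set $S$ is *union-free generic (ufg)* if $S\subsetneq\gamma(S)$ and $\gamma(S)$ is not a union of closures of proper subsets of $S$. The family of these sets is $\mathscr S$, and its members have size at least two. Call an ordered pair of items *private* for $p\in S$ if $p$ differs there from all other members of $S$. By Blocher et al. (2024, Lemma 1 and Corollary 2), a set $S$ with $\#S\ge2$ is ufg if and only if some $q\in\gamma(S)$ agrees with each $p\in S$ at a private pair of $p$. Such a $q$ is called an *ufg element*. A tuple of posets is ufg if its entries are distinct and form an ufg set.

For a probability measure $\nu$ on $\mathcal P$, let
$$Z=\sum_{S\in\mathscr S}\prod_{p\in S}\nu(p),\qquad N(q)=\sum_{S\in\mathscr S:\,q\in\gamma(S)}\ \prod_{p\in S}\nu(p).$$
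The *ufg depth* is $D(q,\nu)=N(q)/Z$, and it is zero if $Z=0$. Let $Z_k$ and $N_k(q)$ be the contributions of the sets of size $k$. If $X_1,X_2,\dots$ are independent with law $\nu$, then $k!\,Z_k$ is the probability that $(X_1,\dots,X_k)$ is ufg. Likewise, $k!\,N_k(q)$ is the probability that it is ufg and has $q$ in its closure.

## 4. Statistics of Groups of Items

We now formalize the information contained in groups of $r$ items, where $1\le r\le m$.

**Definition 1.** We write $\nu\equiv_r\nu'$ if $p|_R$ has the same law under $\nu$ and $\nu'$ for every $R\subseteq M$ with $\#R\le r$. The *ambiguity* is
$$\operatorname{amb}(m,r)=\sup\big\{|D(q,\nu)-D(q,\nu')|\;:\;q\in\mathcal P,\ \nu\equiv_r\nu'\big\}.$$

The ambiguity is nonincreasing in $r$. For $r=2$, equivalence means equality of the normalized sum-statistics.

**Definition 2.** A function on $\mathcal P^k$ is *$r$-local* if it is a linear combination of functions that each depend only on $(p_1|_R,\dots,p_k|_R)$ for one set $R$ with $\#R\le r$.

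The product of an $r$-local and an $r'$-local function is $(r+r')$-local. If $f$ is $r$-local and $\nu\equiv_r\nu'$, then $\mathbb Ef(X_1,\dots,X_k)$ is the same under both measures.

## 5. What Groups of Items Determine

We approximate the numerator and the denominator of the depth by expectations of local functions. Since $Z$ can be arbitrarily small, all errors must be small relative to $Z$.

### 5.1 Properties of $\mathscr S$

Call two posets *distant* if they differ at two or more ordered pairs. The first lemma shows that distant posets control the denominator. For Part 1, compare Blocher et al. (2024, Theorem 3).

**Lemma 1.**

1. *$\{p,p'\}\in\mathscr S$ if and only if $p$ and $p'$ are distant.*
2. *Any two members of an ufg set are distant.*
3. *If $P\subseteq\mathcal P$ contains distant posets $p_1,p_2$ and $q\in\gamma(P)$, then $q\in\gamma(S)$ for some ufg set $S\subseteq P$.*

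*Proof.* Two posets form an ufg set exactly when their closure contains a third poset. This is impossible if they are not distant. If neither contains the other, their intersection is a third poset. If $p\subsetneq p'$ are distant, some covering edge of $p'$ is missing from $p$, and deleting it from $p'$ gives a third poset. This proves Part 1.

In an ufg set of size at least three, different members have different private pairs. Two members differ at the private pairs of both, which gives Part 2.

For Part 3, if $q\notin P$, take a minimal $S\subseteq P$ with $q\in\gamma(S)$. If $q\in P$ is distant from $p_1$ or $p_2$, take that two-element set. Otherwise, $q$ differs from each of $p_1,p_2$ at exactly one pair, and these two pairs are different. Then $q\in\gamma(\{p_1,p_2\})$. ∎

Let $Y$ be the probability that $X_1$ and $X_2$ are distant. Parts 1 and 2 give
$$Z_2=Y/2,\qquad Z_k\le Y/k!,\qquad Y/2\le Z\le(e-2)Y.\tag{1}$$

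An ufg element is a poset on all of $M$. Nevertheless, its existence can be read off from few items.

**Lemma 2.** *A tuple $(p_1,\dots,p_k)$ is ufg if and only if $(p_1|_R,\dots,p_k|_R)$ is ufg for some $R$ with $\#R\le2k$.*

*Proof.* Given an ufg element, choose for each $p_i$ a private pair at which the two agree, and restrict to the items in these pairs.

Conversely, let $q_R$ be an ufg element of the restricted tuple and put $A=\bigcap_ip_i$. Define
$$q=A\cup\{(x,y)\mid(x,a)\in A,\ (a,b)\in q_R,\ (b,y)\in A\text{ for some }a,b\in R\}.$$
Since $A|_R\subseteq q_R$, the relation $q$ is transitive and $q|_R=q_R$.

Suppose that $(x,y),(y,x)\in q$. If $(x,y)$ arises from $(a,b)\in q_R$, then transitivity gives $(b,a)\in q_R$. Hence $a=b$ and $(x,y)\in A$. The same applies to $(y,x)$, so $x=y$. Thus $q$ is a poset.

Each $(a,b)\in q_R$ lies in some $p_i\supseteq A$, and then all pairs arising from it lie in $p_i$. Therefore $q\in\gamma(\{p_1,\dots,p_k\})$. Private pairs of the restricted tuple are private for the original one, so $q$ is an ufg element. ∎

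### 5.2 Detecting Small Certificates

A property of tuples of posets has *certificates of size $d$* if it holds exactly when some $R$ with $\#R\le d$ passes a test that depends only on the restrictions to $R$. Being ufg has certificates of size $2k$ by Lemma 2. For fixed $q$, the property $q\notin\gamma(\{p_1,\dots,p_k\})$ has certificates of size two. Such properties have local approximations with one-sided error.

**Lemma 3.** *Consider a property with certificates of size $d$ and an integer $s$ with $2d\le s\le m/2$. There is a $3s$-local function $f$ with values in $[0,1]$ that is zero when the property fails and at least $1-\beta_d(s)$ when it holds, where*
$$\beta_d(s)=4\exp\Big(-\sqrt{s\,(s/(6m))^d}\Big).$$

We call $f$ a *detector* of the property.

*Proof.* Equip $M^s$ with the uniform probability measure and the associated inner product. Let $\mathsf P$ be the Markov operator that resamples one uniformly chosen coordinate. It is the average of $s$ commuting orthogonal projections whose common range consists of the constants. Hence, on the orthogonal complement of the constants, its spectrum lies in $[0,1-1/s]$.

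Call a point of $M^s$ *marked* if its entries contain a certificate. Let $\mathsf Q$ be multiplication by the indicator of the unmarked points, and put $\mathsf A=\mathsf{QPQ}$. If the property fails, then $\mathsf A1=1$.

If it holds, extend a certificate to $d$ items. The fraction $\pi$ of marked points is at least the probability that each of these items occurs exactly once. Thus
$$\pi\ge\Big(\frac s{2m}\Big)^d\Big(1-\frac dm\Big)^s\ge\Big(\frac s{2m}\Big)^de^{-d}\ge\Big(\frac s{6m}\Big)^d.$$
For $\varphi=\mathsf Q\varphi$, Cauchy–Schwarz gives $\langle\varphi,1\rangle^2\le(1-\pi)\|\varphi\|^2$, and therefore
$$\langle\varphi,\mathsf P\varphi\rangle\le\|\varphi\|^2-\tfrac1s\big(\|\varphi\|^2-\langle\varphi,1\rangle^2\big)\le(1-\pi/s)\|\varphi\|^2.$$
So the spectrum of $\mathsf A$ lies in $[0,1-\theta]$, where $\theta=(s/(6m))^d/s$.

With the Chebyshev polynomial $T_s$, set
$$\psi(x)=\frac{T_s(x/(1-\theta))^2}{T_s(1/(1-\theta))^2},\qquad f=1-\langle1,\psi(\mathsf A)1\rangle.$$
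We have $\psi(1)=1$ and $T_s(1/(1-\theta))\ge\frac12(1+\sqrt{2\theta})^s\ge\frac12e^{s\sqrt\theta/2}$. Hence $0\le\psi\le\min\{1,\beta_d(s)\}$ on $[0,1-\theta]$, and $f$ has the stated values.

Finally, for $1\le j\le2s$, the number $\langle1,\mathsf A^j1\rangle$ is the probability that a stationary walk of $j$ steps meets no marked point. Each such walk involves at most $s+j\le3s$ items. Thus $f$ is $3s$-local. ∎

### 5.3 Consequences for the UFG Depth

A detector for ufg tuples errs only on tuples that contribute to $Z$. This gives the required relative error.

**Theorem 4.** *If $K\ge2$ is an integer with $(72m/r)^{2K+1}\le m/(\ln m)^4$, then*
$$\operatorname{amb}(m,r)\le\frac{64}{(K+1)!}.$$

*Proof.* Put $s=\lfloor r/6\rfloor$. The hypothesis implies $r\ge72m^{4/5}$ and $K+1\le\ln m$. Hence $s\ge r/12$ and $4K\le s\le m/2$. It also gives $s(s/(6m))^{2K}\ge(\ln m)^4$. For $d\le2K$ we obtain
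$$\beta_d(s)\le4e^{-(\ln m)^2}\le\beta:=4/(K+1)!.$$

For $2\le k\le K$, let $f_k$ detect that a $k$-tuple is ufg, and let $f_{k,q}$ detect that its closure misses $q$. The numbers
$$\tilde Z=\sum_{k=2}^K\frac{\mathbb Ef_k}{k!},\qquad\tilde N=\sum_{k=2}^K\frac{\mathbb E[f_k(1-f_{k,q})]}{k!}$$
are the same for $r$-equivalent measures.

Both integrands vanish on tuples that are not ufg. On ufg tuples, they differ by at most $\beta$ from the indicators defining $Z_k$ and $N_k(q)$. By (1), $\sum_{k>K}Z_k\le\beta Z$. Therefore
$$|\tilde Z-Z|\le2\beta Z,\qquad|\tilde N-N(q)|\le2\beta Z.$$

We may assume $\beta\le1/4$, since the claim is trivial otherwise. If $\tilde Z=0$, all equivalent measures have depth zero. Otherwise $|\tilde N/\tilde Z-D(q,\nu)|\le4\beta Z/\tilde Z\le8\beta$. The ambiguity is thus at most $16\beta$. ∎

If a constant factor is acceptable, we can avoid testing whether large tuples are ufg. Then only certificates of size two occur.

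**Theorem 5.** *Let $0<\varepsilon<1$ and $r\ge213\lceil(6m\ln(8/\varepsilon))^{2/3}\rceil$. If $\nu\equiv_r\nu'$, then for every $q\in\mathcal P$,*
$$D(q,\nu')\le4D(q,\nu)+\varepsilon.$$

*Proof.* Define
$$W=\sum_{k\ge2}\frac1{k!}\Pr\big[X_1,X_2\text{ are distant and }q\in\gamma(\{X_1,\dots,X_k\})\big].$$
Part 2 of Lemma 1 gives $N(q)\le W$. Part 3 and a union bound over subtuples give
$$W\le\sum_{k\ge2}\frac1{k!}\sum_{j=2}^k\binom kj\,j!\,N_j(q)=eN(q).$$

We use detectors with $s=\lceil(6m\ln(8/\varepsilon))^{2/3}\rceil$, so that $\beta_2(s)\le\varepsilon/2\le1/2$. For a coloring $\chi\colon M\times M\to\{1,2\}$, let $f_{\chi,c}$ detect that two posets differ at a pair of color $c$. Averaging over all colorings, put
$$h=1-\big(1-\mathbb E_\chi[f_{\chi,1}f_{\chi,2}]\big)^{35}.$$
This function is $210s$-local and vanishes on posets that are not distant. On distant posets the inner average is at least $1/8$, so $0.99\le h\le1$.

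With $f_{k,q}$ detecting that the closure misses $q$, the numbers
$$\tilde Y=\mathbb Eh(X_1,X_2),\qquad\tilde W=\sum_{k\ge2}\frac1{k!}\mathbb E\big[h(X_1,X_2)(1-f_{k,q})\big]$$
are the same for $\nu$ and $\nu'$. They satisfy
$$0.99Y\le\tilde Y\le Y,\qquad0.99W\le\tilde W\le W+\tfrac\varepsilon2(e-2)Y.$$
If $\tilde Y=0$, both depths vanish. Otherwise (1) yields
$$\frac{0.99}2D(q,\nu')\le\frac{\tilde W}{\tilde Y}\le\frac{e-2}{0.99}\Big(eD(q,\nu)+\frac\varepsilon2\Big).$$
The claim follows because $2e(e-2)/0.99^2<4$ and $(e-2)/0.99^2<1$. ∎

## 6. What Groups of Items Leave Open

We now show that the exponent $2/3$ in Theorem 5 and the rate in Theorem 4 are optimal.

### 6.1 Small Groups and Exact Values

A word $v\in\Sigma^n$ has a *collision* if $v_i=v_j$ for some $i\ne j$. We use the following theorem of Aaronson and Shi (2004), in the form given by Ambainis (2005). There is $c_0>0$ such that, for $\#\Sigma\ge n\ge2$, a polynomial in the indicators $1[v_i=a]$ has degree at least $c_0n^{2/3}$ if its values lie in $[2/3,1]$ on words with a collision and in $[0,1/3]$ on all other words. We need its standard dual form.

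**Lemma 6.** *For each $0<\varepsilon<1$ there is $c_\varepsilon>0$ with the following property. For every finite $\Sigma$ with $\#\Sigma\ge n\ge2$, there are distributions $\lambda_0,\lambda_1$ on $\Sigma^n$ that agree on every set of at most $c_\varepsilon n^{2/3}$ coordinates and whose collision probabilities differ by at least $1-\varepsilon$.*

*Proof.* Fix a univariate polynomial mapping $[-1/2,(1-\varepsilon)/2]$ into $[0,1/3]$ and $[(1+\varepsilon)/2,3/2]$ into $[2/3,1]$. Composing with it shows that, for small $c_\varepsilon$, the collision indicator has uniform distance at least $(1-\varepsilon)/2$ from all polynomials of degree at most $c_\varepsilon n^{2/3}$.

By duality, some signed measure of total variation norm one annihilates these polynomials and gives the collision event mass at least $(1-\varepsilon)/2$. It annihilates the constants, so it has the form $(\lambda_1-\lambda_0)/2$. ∎

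Collisions translate directly into edges of a poset.

**Theorem 7.** *Let $m\ge4$.*

1. *If $r\le c_\varepsilon\lfloor m/2\rfloor^{2/3}$, then $\operatorname{amb}(m,r)\ge1-\varepsilon$.*
2. *$\operatorname{amb}(m,m-1)>0$.*

*Proof.* Let $\mu$ give positive mass to the posets distant from a fixed poset $p^*$. Under $(1-\eta)\delta_{p^*}+\eta\mu$, sets with at least two members other than $p^*$ have weight $O(\eta^2)$. Hence, as $\eta\downarrow0$, the depth of $q$ tends to
$$\Pr_{p\sim\mu}\big[q\in\gamma(\{p^*,p\})\;\big|\;p\text{ is distant from }p^*\big].\tag{2}$$
Forming this mixture preserves $r$-equivalence.

For Part 1, take distinct items $a_i,b_i$ for $i\le n=\lfloor m/2\rfloor$. Let $p^*$ have all edges $(a_i,b_j)$, and let $p_v$ have those with $i\ne j$ and $v_i=v_j$. Every $p_v$ is distant from $p^*$, and $p_v|_R$ depends on at most $\#R$ letters. The distributions of Lemma 6 therefore give $r$-equivalent laws of $p_v$. For $q=p_\Delta$, the limit (2) is the probability of no collision.

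For Part 2, fix $z\in M$ and let $p_T=T\times\{z\}$ for $T\subseteq M\setminus\{z\}$. Choosing $T$ uniformly among the even or among the odd subsets gives $(m-1)$-equivalent laws. For $p^*=p_\Delta$ and $q=p_{M\setminus\{z\}}$, the limit (2) is positive for one parity and zero for the other. ∎

### 6.2 UFG Sets and Transversal Antichains

For larger groups, we use the ufg condition itself. Let $k\ge8$ and partition $M$ into nonempty classes $U_1,\dots,U_k,V_1,\dots,V_k$. Put $U=\bigcup_iU_i$, $V=\bigcup_iV_i$ and
$$p_0=\bigcup_{i\ne j}V_j\times U_i.$$
Every subset of the edges of $p_0$ defines a poset $p$. A *transversal* of $p$ is an antichain with exactly one item in each of the $2k$ classes.

Fix a reference order on $M$. Let $t_i$ be the total order with the consecutive blocks
$$V\setminus V_i\;<\;U_i\;<\;V_i\;<\;U\setminus U_i.$$
Inside the blocks, $t_i$ follows the reference order if $i$ is odd and its reverse if $i$ is even. Note that $p_0\subseteq t_i$ for all $i$.

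**Lemma 8.** *For $p\subseteq p_0$, the set $\{p,t_1,\dots,t_k\}$ is ufg if and only if $p$ has a transversal.*

*Proof.* We first determine the private pairs of $t_i$. A pair of distinct items inside $U$ or inside $V$ belongs to at least two of the total orders and is missing from at least two. A pair in $V\times U$ is missing from at most one of them, and in that case it is also missing from $p$. A pair in $U\times V$ is never in $p$, and it is in $t_i$ exactly when it lies in $U_i\times V_i$. So the private pairs of $t_i$ are exactly those in $U_i\times V_i$.

An ufg element $q$ therefore contains $p$ and an edge $(a_i,b_i)\in U_i\times V_i$ for each $i$. If $(b_j,a_i)\in p$, then $i\ne j$ and $(a_j,b_i)\in q$ by transitivity. No member of our set has this edge, a contradiction. Hence the items $a_i,b_i$ form a transversal.

Conversely, restrict to a transversal $\{a_i,b_i\mid i\in[k]\}$. The poset with edges $(a_i,b_i)$ lies in the closure of the restricted set. It agrees with $t_i$ at the private pair $(a_i,b_i)$ and with $p$ at the private pair $(b_1,a_2)$. Lemma 2 completes the proof. ∎

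Many other ufg sets contribute to the depth. The next lemma shows that, for suitable weights, they cannot cancel the effect of a transversal.

**Lemma 9.** *Let $k$ be sufficiently large. Let $\mu_0\equiv_r\mu_1$ be distributions on posets $p\subseteq p_0$ that are distant from $p_0$. If their probabilities of having a transversal differ by at least $1/2$, then $\operatorname{amb}(m,r)\ge(9k)^{-k}$.*

*Proof.* For nonempty $J\subseteq[k]$, let $c_J$ be the probability under $\mu_1$, minus the probability under $\mu_0$, that $\{p\}\cup\{t_i\mid i\in J\}$ is ufg. By Lemma 8, $|c_{[k]}|\ge1/2$. Put
$$\Pi(w)=\sum_Jc_J\prod_{i\in J}w_i,\qquad u=\frac1{4k}.$$
The alternating sum of $\Pi$ over $\{u,2u\}^k$ is $\pm c_{[k]}u^k$. We can thus fix $w\in\{u,2u\}^k$ with $|\Pi(w)|\ge\frac12(8k)^{-k}$.

For $\eta\in[0,1/2]$ and $\omega\in\{0,1\}$, define the $r$-equivalent measures
$$\nu_\omega=\eta\mu_\omega+\sum_iw_i\delta_{t_i}+\Big(1-\eta-\sum_iw_i\Big)\delta_{p_0}.$$
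Let $N^{(\omega)}$ and $Z^{(\omega)}$ be the numerator and denominator of $D(p_0,\nu_\omega)$. They are polynomials in $\eta$, and $0<Z^{(\omega)}\le1$ by (1). Hence
$$G=N^{(1)}Z^{(0)}-N^{(0)}Z^{(1)}$$
satisfies $|G(\eta)|\le\operatorname{amb}(m,r)$ on $[0,1/2]$.

We compute $G'(0)$. Sets with no member from the supports of $\mu_0,\mu_1$ have equal weights under $\nu_0$ and $\nu_1$. Sets with at least two such members have weight $O(\eta^2)$. Consider the sets with exactly one such member $p$. The sets $\{p,p_0\}$ are all ufg and have the same total weight under both measures. Since $p\subseteq p_0\subseteq t_i$, no ufg set contains all of $p,p_0,t_i$. For the same reason, the remaining sets $\{p\}\cup\{t_i\mid i\in J\}$ have $p_0$ in their closure.

It follows that both $N^{(1)}-N^{(0)}$ and $Z^{(1)}-Z^{(0)}$ equal $\eta\Pi(w)+O(\eta^2)$. Thus
$$G'(0)=\Pi(w)\,\big(Z^{(0)}-N^{(0)}\big)\big|_{\eta=0}.$$
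The closure of the ufg set $\{t_1,t_2\}$ misses $p_0$, because both orders contain $V_3\times U_3$. So the last factor is at least $u^2$, and $|G'(0)|\ge(8k)^{-k}/(32k^2)$.

Now form $\hat G$ in the same way, using only sets of size at most $2k$. Then $\deg\hat G\le4k$ and $\hat G'(0)=G'(0)$. By (1), $|G-\hat G|\le4/(2k)!$. Markov's inequality states that a polynomial $F$ of degree at most $n$ satisfies $\max|F'|\le4n^2\max|F|$ on $[0,1/2]$. Therefore
$$\max|G|\ge\frac{(8k)^{-k}}{2^{11}k^4}-\frac4{(2k)!}\ge(9k)^{-k}$$
for large $k$. ∎

### 6.3 Hiding a Transversal

It remains to construct $\mu_0$ and $\mu_1$. We split each letter of a long word into $d$ shares and store them at randomly chosen items. A group of $r$ items then reveals few letters. A transversal will find a collision by visiting the $2d$ items that store two equal letters. To match Theorem 4, it must verify this with only $o(d)$ further items.

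**Lemma 10.** *Let $\kappa=\ln m/\ln(m/r)$. As $\min\{\kappa,m/r\}\to\infty$, the assumptions of Lemma 9 can be met with $k=(1/2+o(1))\kappa$.*

*Proof.* All inequalities below are meant for sufficiently large $\kappa$ and $m/r$.

*Step 1: Shares.* Let $\mathbb K$ be a field of characteristic two with $n=\Theta(m^{3/4})$ elements, where $c_{1/2}\,n^{4/3}\ge m$. Put $I=\mathbb K^2$. Let $d$ be the least positive integer such that, with $g=\lceil2d^{2/3}\rceil$,
$$\Big(\frac{64r}m\Big)^{d-g}\le\frac m{10n^2}.\tag{3}$$
Then $d=(1/2+o(1))\kappa$. In particular, $d\to\infty$ and $d=o(L)$, where $L=\log_2m$.

Let $\mathbb F$ be the field with $2^{\lceil L/d^{2/3}\rceil}$ elements. We have $\#\mathbb F\ge d$ and $\#\mathbb F^g\ge m^2\ge\#I$. Lemma 6 gives distributions $\lambda_0,\lambda_1$ of a word $(v_i)_{i\in I}$ over $\mathbb F^g$. They agree on any $m$ coordinates, and their collision probabilities differ by at least $1/2$.

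We use ramp secret sharing, cf. Blakley and Meadows (1984). Let $H$ be a $g\times d$ Vandermonde matrix over $\mathbb F$ with distinct nodes. Given $v$, choose $z(i)\in\mathbb F^d$ uniformly subject to $Hz(i)=v_i$, independently for $i\in I$. Any $g$ columns of $H$ are linearly independent. Hence any $d-g$ coordinates of $z(i)$ are jointly uniform, whatever the value of $v_i$.

*Step 2: Addresses.* Put $\ell=\lfloor m/(4d)\rfloor$. Fix distinct $\alpha_1,\dots,\alpha_{12}\in\mathbb K$ and define $h_\tau\colon I\to\mathbb K$ by $h_\tau(i_1,i_2)=i_1+\alpha_\tau i_2$. We claim that there are maps $x_1,\dots,x_d\colon I\to[\ell]$ with two properties.

(A) Whenever $R_1,\dots,R_d\subseteq[\ell]$ and $\sum_j\#R_j\le r$, at most $m$ indices $i$ satisfy $x_j(i)\in R_j$ for more than $d-g$ values of $j$.

(B) For all $j\in[d]$, $i\in I$ and $x\in[\ell]$, there is $\tau$ such that no $i'\ne i$ satisfies both $h_\tau(i')=h_\tau(i)$ and $x_j(i')=x$.

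Choose all values $x_j(i)$ independently and uniformly. For fixed $R_1,\dots,R_d$, the inequality of arithmetic and geometric means shows that an index is counted in (A) with probability at most
$$2^d\Big(\frac r{(d-g)\ell}\Big)^{d-g}\le\Big(\frac{64r}m\Big)^{d-g}.$$
Here we used $d-g\ge d/2$ and $\ell\ge m/(8d)$. By (3), at least $m$ indices are counted with probability at most $\binom{n^2}m(m/(10n^2))^m\le(e/10)^m$. There are at most $2^m$ choices of the sets $R_j$, so (A) fails with probability $o(1)$.

For fixed $i$, the twelve sets $\{i'\ne i\mid h_\tau(i')=h_\tau(i)\}$ are disjoint and have fewer than $n$ elements each. Thus (B) fails with probability at most $dn^2\ell(n/\ell)^{12}=m^{-1/2+o(1)}$. Fix maps satisfying both properties.

*Step 3: Conflicts.* We define classes of items and conflicts between items of different classes. The aim is that a conflict-free choice of one item per class exists exactly when $v$ has a collision.

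Split $[d]$ into $O(d^{1/3})$ blocks $J$ with $\#\mathbb F^J\le m^{1/8}$. For $\sigma\in\{1,2\}$, introduce

- a *storage class* $C_{\sigma,j}$ for each $j\in[d]$, which is a copy of $[\ell]$;
- a *reading class* $B_{\sigma,\tau,J}$ for each $\tau\in[12]$ and each block $J$, which is a copy of $\mathbb K\times\mathbb F^J$.

For $j\in J$, the items $x\in C_{\sigma,j}$ and $(y,\zeta)\in B_{\sigma,\tau,J}$ are in conflict unless some $i\in I$ satisfies
$$x_j(i)=x,\qquad h_\tau(i)=y,\qquad z_j(i)=\zeta_j.\tag{4}$$
These will be the only random conflicts.

Call a choice in the reading classes *admissible* if there are $i^1\ne i^2$ in $I$ and $\zeta^1,\zeta^2\in\mathbb F^d$ with $H\zeta^1=H\zeta^2$ such that the item chosen in each $B_{\sigma,\tau,J}$ is $(h_\tau(i^\sigma),\zeta^\sigma|_J)$. We test admissibility by automata that pass once through the reading classes, in a fixed order.

A choice consists of $O(d^{1/3}L)$ bits. Without the requirement $i^1\ne i^2$, the admissible choices form a linear subspace over $\mathbb F_2$. Split its defining equations into $O(d^{1/3})$ batches of at most $L/16$ equations. Each batch is checked by an automaton that keeps the partial sums, and so has at most $m^{1/16}$ states. One further automaton with $O(L)$ states checks $i^1\ne i^2$. Its start state guesses $\tau$ and a bit at which $h_\tau(i^1)$ and $h_\tau(i^2)$ differ.

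For each automaton and each reading class, add a *control class* of pairs (current state, item read). Such a pair is in conflict with every other item of that reading class. It is also in conflict with every pair in the automaton's next control class whose state is not the successor state. In the first control class we keep only pairs with a start state, and in the last only pairs with an accepting successor. A choice in the reading classes now extends without conflict to the control classes exactly when it is admissible.

If $v_{i^1}=v_{i^2}$ with $i^1\ne i^2$, take $\zeta^\sigma=z(i^\sigma)$ and choose $x_j(i^\sigma)$ in $C_{\sigma,j}$. This gives a conflict-free choice.

Conversely, a conflict-free choice is admissible, with some $i^1,i^2,\zeta^1,\zeta^2$. Let $x$ be its item in $C_{\sigma,j}$, and take $\tau$ from (B) for $(j,i^\sigma,x)$. The index in (4) must then be $i^\sigma$, so $\zeta^\sigma_j=z_j(i^\sigma)$. This holds for all $\sigma$ and $j$. Hence $v_{i^1}=H\zeta^1=H\zeta^2=v_{i^2}$.

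*Step 4: The poset.* There are $d'=O(d^{2/3})$ reading and control classes, each of size $O(m^{15/16})$. Put $k=d+2d'=(1/2+o(1))\kappa$. For $j\le d$, let $U_j=C_{1,j}$ and $V_j=C_{2,j}$.

Give each reading or control class two new indices $j\ne j'$, and let $U_j$ and $V_{j'}$ be copies of it. Put all noncorresponding items of the two copies in conflict, which forces equal choices. So far, at most $m/2+o(m)$ items are used. Distribute the others among the unused classes $V_j$ and $U_{j'}$, leaving none empty. These items have no conflicts.

Every conflict from Step 3 involves a class with a copy on each side. We can therefore place it between a $V$-class and a $U$-class, and their indices are different. Let $p\subseteq p_0$ consist of all conflicting pairs in $V\times U$. Then $p$ has a transversal exactly when $v$ has a collision. It has no edge in $V_1\times U_2$, so it is distant from $p_0$. Let $\mu_\omega$ be its law when $v\sim\lambda_\omega$.

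*Step 5: Equivalence.* Let $\#R\le r$, and let $R_j\subseteq[\ell]$ consist of the values whose copy in $C_{1,j}$ or $C_{2,j}$ lies in $R$. Then $\sum_j\#R_j\le r$. By (4), $p|_R$ depends only on the shares $z_j(i)$ with $x_j(i)\in R_j$.

By (A), outside a fixed set of at most $m$ indices, at most $d-g$ shares of each letter are involved. These shares are jointly uniform and independent of $v$ and of the shares of all other letters. Thus the law of $p|_R$ depends only on the law of at most $m$ letters, which is the same under $\lambda_0$ and $\lambda_1$. Hence $\mu_0\equiv_r\mu_1$. ∎

### 6.4 The Sharp Rate

The upper and lower bounds now meet.

**Theorem 11.** *With $\kappa=\ln m/\ln(m/r)$,*
$$\operatorname{amb}(m,r)=\kappa^{-(1/2+o(1))\kappa}\qquad\text{as }\min\{\kappa,m/r\}\to\infty.$$
*Moreover, for $r=r(m)$ and $m\to\infty$, the ambiguity tends to zero if and only if $r=m^{1-o(1)}$.*

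*Proof.* Lemmas 9 and 10 give the lower bound. For the upper bound, apply Theorem 4 with the largest $K$ satisfying
$$2K+1\le\frac{\ln m-4\ln\ln m}{\ln(m/r)+\ln72}.$$
Then $K=(1/2+o(1))\kappa$, and Stirling's formula gives the claim.

If $r=m^{1-o(1)}$, apply the upper bound to $\min\{r,\lfloor m/\ln m\rfloor\}$ and use monotonicity. Otherwise, for every sufficiently small fixed $\delta>0$, we have $r\le m^{1-\delta}$ infinitely often. The lower bound at $\lfloor m^{1-\delta}\rfloor$ keeps the ambiguity away from zero along this subsequence. ∎

**Remark 1.** The relation $\equiv_r$ is defined by rational linear equations, and $D$ is continuous where $Z>0$. So the ambiguity is unchanged if only empirical measures are allowed. All results thus hold for the empirical ufg depth as well.

## 7. Conclusion

We have determined how much of the ufg depth is contained in groups of $r$ items. Exact values require whole posets, approximate values require groups of size $m^{1-o(1)}$, and values up to a constant factor and a small additive error require groups of size $\Theta(m^{2/3})$. Three further questions remain open.

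**Estimation:** The local functions of Lemma 3 can have large coefficients. We do not know the best trade-off between the group size and the number of data sets.

**Intermediate Group Sizes:** For fixed $2/3<\alpha<1$, our theorems show that $\operatorname{amb}(m,\lfloor m^\alpha\rfloor)$ stays away from zero and, for small $1-\alpha$, give its order. Its exact limiting behavior and the best factor in Theorem 5 are unknown.

**Few Performance Measures:** A fixed number of performance measures bounds the order dimension of the observed posets. Our upper bounds still apply, but the lower-bound constructions do not control this dimension, so smaller groups might suffice.
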